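\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\woodelf}{\textsc{Woodelf}\xspace}
\newcommand{\hd}{\textsc{WoodelfHD}\xspace}
\newcommand{\pltree}{\textsc{PLTreeSHAP}\xspace}
\newcommand{\alg}{\textsc{SliceSHAP}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Flo}{F_{\mathrm{lo}}}
\newcommand{\Fhi}{F_{\mathrm{hi}}}

\title{SliceSHAP: Background SHAP for High-Depth Decision Trees in Linear Space, with a Matching Lower Bound for Path-Respecting Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Background SHAP} explains a tree ensemble by filling in missing features from a background dataset. For $n$ explained rows, $m$ background rows and $T$ trees with $L$ leaves and depth $D$, the \hd algorithm computes it exactly in time $O(mTL+nTLD+TL2^DD^2)$, using tables with $2^DD$ entries. Its authors ask whether the exponential dependence on $D$ is necessary.

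We present \alg, an exact algorithm whose memory has no exponential term. It lowers the preprocessing term to $TL2^DD$, both for Shapley values and for interaction values of any fixed order. When $n\ge 2^{(1+\eps)D}$, it computes all Shapley values in time $O((n+m)TL)$, with no factor of $D$.

We also prove an unconditional lower bound for \emph{path-respecting} algorithms, a class that contains \woodelf, \hd and \alg. If such an algorithm spends $\mathrm{poly}(D)$ time per row and leaf, it needs $\Omega(TL2^DD)$ additional time, even on complete trees. Within this class the exponential term is therefore necessary, and ours is optimal up to a constant factor.
\end{abstract}

\begin{table}[t]
\small\centering\def\arraystretch{1.4}
\begin{tabular}{l|c|c}
\textbf{Algorithm} & \textbf{BG SHAP} & \textbf{BG SHAP IV}\\\hline
\woodelf & $O(mTL+nTLD+TL3^DD)$ & $O(mTL+nTLD^2+TL3^DD^2)$\\
\hd & $O(mTL+nTLD+TL2^DD^2)$ & $O(mTL+nTLD^2+TL2^DD^3)$\\\hline
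\alg & $O(mTL+nTLD/\lambda+TL2^DD)$ & $O(mTL+nTLD^2/\lambda+TL2^DD)$\\
\quad if $n\ge 2^{(1+\eps)D}$ & $O(mTL+nTL)$ & $O(mTL+nTLD)$
\end{tabular}
\caption{Running times for Background Shapley values (BG SHAP) and pairwise interaction values (BG SHAP IV). The parameter $\lambda\in[1,D]$ is defined in Theorem~\ref{thm:upper}, and $\eps>0$ is any constant.}
\label{tab:time}
\end{table}

\section{Introduction}

Ensembles of decision trees are among the most common models for tabular data, and SHAP~\cite{shap} is the usual way to explain them. It treats the features as players in a cooperative game and reports their Shapley values. In \emph{Background SHAP}, the features outside a coalition take their values from the rows of a background dataset. The \emph{Path-Dependent} variant replaces this dataset by node statistics. That variant has algorithms polynomial in the depth~\cite{linear,quadrature}, and we do not study it here.

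The algorithm in the \texttt{shap} package~\cite{treeshap} visits every pair of an explained row, or \emph{consumer}, and a background row. \pltree~\cite{zern} and \woodelf~\cite{woodelf} process the two datasets separately. They are linear in the number of rows, but pay a factor of $3^D$ at depth $D$. Related preprocessing has been used for partial dependence functions~\cite{fastpd,woodelfpp}.

Wettenstein, Nadel and Boker~\cite{hd} lowered $3^D$ to $2^D$ with \hd. To our knowledge, theirs is the best published bound that is linear in the number of rows. Memory still limits the method: with 50GB, it fails at depth 21 for interaction values. Their paper ends by asking for either a linear-time algorithm that is polynomial in $D$ or a lower bound that excludes one.

Two other lines of work are relevant. First, the sums that arise at a leaf count orthogonal vectors. When there are exponentially fewer than $2^D$ vectors, such counts can be found in time below $2^D$, though superlinear in the number of vectors~\cite{almanli,ye,yao}. Like~\cite{hd}, we study algorithms that are linear in the number of rows. Second, there are lower bounds for computation without cancellation. The full $2^D\times2^D$ disjointness matrix needs $\Omega(2^DD)$ additions in that model~\cite{boyarfind,juknasergeev}. Monotone Boolean circuits for orthogonal vectors need nearly quadratic size when the dimension is a large multiple of the logarithm of the number of vectors~\cite{monotoneov}. Neither result locates the depth at which linear time ends, or accounts for work shared between leaves.

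\subsection{Our Contributions}

We keep the notation of~\cite{hd}. There are $f$ features, $n$ consumers, $m$ background rows and $T$ trees, each with at most $L$ leaves. The maximum depth is $D$. Interaction values of order $r=1$ are Shapley values, and $r=2$ gives the usual pairwise values.

\begin{theorem}\label{thm:upper}
Fix $r\ge1$, and let $\lambda=\max\{1,\min\{D,\lfloor\frac12\log_2(n/2^D)\rfloor\}\}$. For every ensemble and every two datasets, \alg computes all Background interaction values of order $r$ exactly, in time
\[
O\big(mTL+nTLD^r/\lambda+TL2^DD\big)
\]
and space $O(nf^r+m+D)$.
\end{theorem}

Tables~\ref{tab:time} and~\ref{tab:space} compare these bounds with earlier ones. The preprocessing term improves by a factor of $D$ for Shapley values and $D^2$ for pairwise values. The consumer term improves by a factor of $\lambda$, which is $\Theta(D)$ when $n\ge2^{(1+\eps)D}$. The space is linear in the size of the output, the number of background rows and the depth.

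\begin{table}[t]
\small\centering\def\arraystretch{1.4}
\begin{tabular}{l|c|c}
\textbf{Task} & \textbf{\hd} & \textbf{\alg}\\\hline
BG SHAP & $O(2^DD+n(f+D)+mD)$ & $O(nf+m+D)$\\
BG SHAP IV & $O(2^DD^2+n(f^2+D)+mD)$ & $O(nf^2+m+D)$
\end{tabular}
\caption{Space, including the output and excluding the model and the two datasets.}
\label{tab:space}
\end{table}

Our second result concerns \emph{path-respecting} algorithms (Definition~\ref{def:model}). Informally, they are linear in the weights of the background rows, and they pass a row's weight to a consumer's value for feature $i$ only if some mixture of the two rows reaches a split on $i$. They may use subtraction, adapt to the data, and share work between leaves and trees.

\begin{theorem}\label{thm:lower}
Fix an integer $a\ge0$ and a number $0<\eps\le2^{-10}$. Let $D$ be large enough, and let $2D\le L\le2^D$ and $1\le T\le2^D$. There is an ensemble with these parameters such that every path-respecting algorithm for Background Shapley values takes
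\begin{enumerate}
\item[(a)] $\Omega_a(TL2^DD)$ time on some datasets with $n=m=\lceil2^D/D^a\rceil$;
\item[(b)] $\Omega(TL2^{(1-\eps/2)D})$ time on some datasets with $n=m=\lceil2^{(1-\eps)D}\rceil$.
\end{enumerate}
Both bounds also hold for all larger $n$ and $m$.
\end{theorem}

Part (a) excludes every running time of the form $TL\big((n+m)D^{O(1)}+o(2^DD)\big)$. Part (b) shows that the base $2$ cannot be lowered even if we allow $(n+m)^{1+o(1)}$ time per leaf. This answers the question of~\cite{hd} for path-respecting algorithms, with no hardness hypothesis.

The hard datasets have $\Theta((n+m)TL)$ entries. Hence, counting the time to read them, Theorem~\ref{thm:upper} is optimal for Shapley values in this class whenever $n,m\ge2^D/D^a$ and either $n\le2^D$ or $n\ge2^{(1+\eps)D}$. Theorem~\ref{thm:lower} makes no claim about unrestricted algorithms. All our results are theoretical, and we report no experiments.

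\subsection{Key Ideas and Optimizations}

\begin{enumerate}
\item \hd builds one table for each feature, or pair of features, on a path. We show that $r+1$ tables serve all feature sets of size $r$. For $r=1$ this is a familiar rearrangement of Shapley's formula, and \textsc{FastTreeSHAP}~\cite{fast} similarly shares one table between features in the Path-Dependent setting.
\item We never store a whole table. We build it in slices whose size is matched to the data, so that rescanning the rows costs nothing asymptotically. This adapts the linear-space zeta transform of Bj\"orklund, Husfeldt, Kaski and Koivisto~\cite{bhkk}.
\item Any $\lambda$ consecutive nodes in preorder depend on at most $D+\lambda$ splits. We solve each such block once per distinct outcome of these splits, in the manner of the Four Russians method~\cite{russians}.
\item For the lower bound, we follow each nearly complementary pair of rows through the circuit and charge it to the wire where it passes a midpoint. The last ancestor of each deep node limits how much a wire can be shared between leaves. This refines the classical arguments based on all-ones submatrices, surveyed in~\cite{juknasergeev}.
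\end{enumerate}

\section{The \hd Algorithm}
\label{sec:review}

We review the problem and the method of~\cite{hd} in the language of sets. Arithmetic operations have unit cost. So do operations on words of $O(D)$ bits, which~\cite{hd} also uses for its patterns. As there, we do not charge for initializing the output array. Constants may depend on $r$.

For a consumer $c$, a background row $b$ and a coalition $S\subseteq[f]$, the \emph{hybrid} row takes its values from $c$ on $S$ and from $b$ elsewhere. Let $\gamma_c(S)$ be the prediction on this hybrid, averaged over $b$. For a set $I$ of $r$ features, the Shapley interaction value~\cite{grabisch} is
\begin{equation}\label{eq:index}
\phi_I(c)=\sum_{R\subseteq[f]\setminus I}\frac{|R|!\,(f-r-|R|)!}{(f-r+1)!}\sum_{J\subseteq I}(-1)^{r-|J|}\gamma_c(R\cup J).
\end{equation}
For $r=2$, the \texttt{shap} package reports half of this number. Formula~\ref{eq:index} is linear in the game, so we can treat each leaf separately.

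\begin{definition}[Fail Set]
Let $\ell$ be a leaf of weight $w_\ell$, and let $F$ be the set of the $k\le D$ distinct features on its root-to-leaf path. The \emph{fail set} $A_x\subseteq F$ of a row $x$ contains feature $i$ if some split on $i$ along the path sends $x$ away from $\ell$.
\end{definition}

The fail set is the set of zeros of the unique features decision pattern of~\cite{hd}. The hybrid of $c$ and $b$ for $S$ reaches $\ell$ exactly when $A_b\subseteq S\cap F\subseteq F\setminus A_c$. For $S\subseteq F$, put
\[
z(S)=\frac1m\,\big|\{b:A_b\subseteq S\}\big|.
\]

The weight of $R$ in Formula~\ref{eq:index} equals $\int_0^1x^{|R|}(1-x)^{f-r-|R|}\,dx$. A feature outside $F$ does not affect the game of $\ell$, and summing over its presence in $R$ gives a factor $x+(1-x)=1$. So we may replace $[f]$ by $F$. The leaf contributes nothing unless $I\subseteq F$, and then it contributes
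\begin{equation}\label{eq:leaf}
\phi^\ell_I(c)=w_\ell\sum_{S\subseteq F\setminus A_c}(-1)^{|I\setminus S|}\,\omega(|S\setminus I|)\,z(S),
\qquad \omega(s)=\frac{s!\,(k-r-s)!}{(k-r+1)!}.
\end{equation}
We set $\omega(s)=0$ for $s\notin\{0,\dots,k-r\}$, and we skip leaves with $k<r$.

The \emph{zeta transform} maps a vector $y$, indexed by the subsets of a $k$-set, to the vector $S\mapsto\sum_{S'\subseteq S}y(S')$. Yates's algorithm~\cite{yates} computes it in place with $O(2^kk)$ additions. The Strassen-like multiplication of \hd consists of two such transforms. Its downward pass turns the histogram of the sets $A_b$ into $z$. After a diagonal scaling, its upward pass evaluates Formula~\ref{eq:leaf} for every possible $A_c$. The scaling depends on $I$, so \hd performs $\Theta(k^r)$ multiplications per leaf and stores $\Theta(k^r)$ tables of length $2^k$.

\section{Sharing and Slicing the Tables}

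We first remove the dependence of the tables on $I$. For $0\le q\le r$ and $X\subseteq F$, define
\[
u_q(s)=\sum_{i=0}^q\binom qi\,\omega(s-r+i),\qquad
G_q(X)=\sum_{S\subseteq F\setminus X}u_q(|S|)\,z(S).
\]

\begin{lemma}\label{lem:share}
For every consumer $c$ and every $r$-set $I\subseteq F$,
\[
\phi^\ell_I(c)=w_\ell\sum_{J\subseteq I}(-1)^{|J|}\,G_{|J|}(A_c\cup J).
\]
\end{lemma}

\begin{proof}
Fix $S\subseteq F$, and let $s=|S|$ and $j=|I\setminus S|$. The term $z(S)$ occurs in $G_{|J|}(A_c\cup J)$ exactly when $S\cap A_c=\emptyset$ and $J\subseteq I\setminus S$. When $S\cap A_c=\emptyset$, its coefficient in the sum over $J$ is therefore
\[
\sum_{q=0}^j(-1)^q\binom jq u_q(s)
=\sum_{i=0}^j\omega(s-r+i)\sum_{q=i}^j(-1)^q\binom jq\binom qi
=(-1)^j\omega(s-r+j).
\]
The last step holds because the inner sum is $(-1)^j$ for $i=j$ and $0$ otherwise. Since $s-r+j=|S\setminus I|$, this is the coefficient in Formula~\ref{eq:leaf}.
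\end{proof}

For Shapley values the lemma reads $\phi^\ell_i(c)=w_\ell\big(G_0(A_c)-G_1(A_c\cup\{i\})\big)$. In general a leaf needs only $r+2$ zeta transforms, one for $z$ and one for each $G_q$. This saving is independent of how the transforms are computed.

We next avoid storing the tables. Split $F$ into $\Fhi$ and $\Flo$. The \emph{slice} of $P\subseteq\Fhi$ consists of the sets $S$ with $S\cap\Fhi=P$. Algorithm~\ref{alg:leaf} processes one slice at a time, for a given list of $n'\ge1$ consumers.

\begin{algorithm}[t]
\caption{Add the contribution of one leaf}
\label{alg:leaf}
\begin{algorithmic}[1]
\Function{LeafValues}{$\ell$, fail sets of the $m$ background rows and of $n'$ consumers}
\State $t\gets\min\{k,\lceil\log_2(m+n'k^{r-1})\rceil\}$
\State Let $\Flo$ be $t$ of the features in $F$, and let $\Fhi=F\setminus\Flo$
\For{$P\subseteq\Fhi$}
  \State $y\gets$ the zero vector indexed by the subsets of $\Flo$
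  \For{each background row $b$ with $A_b\cap\Fhi\subseteq P$}
    \State $y[A_b\cap\Flo]\mathrel{+}=1/m$
  \EndFor
  \State $z_P\gets\textit{Zeta}(y)$
  \For{$q=0,\dots,r$}
    \State $H_q\gets\textit{Zeta}\big(R\mapsto u_q(|P|+|R|)\,z_P[R]\big)$
  \EndFor
  \For{each consumer $c$, each $r$-set $I\subseteq F$ and each $J\subseteq I$}
    \If{$(A_c\cup J)\cap P=\emptyset$}
      \State $val[c][I]\mathrel{+}=(-1)^{|J|}\,w_\ell\,H_{|J|}[\Flo\setminus(A_c\cup J)]$
    \EndIf
  \EndFor
\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:leaf}
\textit{LeafValues} adds $\phi^\ell_I(c)$ to $val[c][I]$ for every given consumer $c$ and every $r$-set $I\subseteq F$. It takes $O(m+n'k^r+2^kk)$ time and $O(m+n'k^{r-1}+k)$ space in addition to $val$.
\end{lemma}

\begin{proof}
For $R\subseteq\Flo$, we have $A_b\subseteq P\cup R$ exactly when $A_b\cap\Fhi\subseteq P$ and $A_b\cap\Flo\subseteq R$. Hence $z_P[R]=z(P\cup R)$. If $X\cap P=\emptyset$, the part of $G_q(X)$ that comes from the slice of $P$ is thus $H_q[\Flo\setminus X]$. If $X\cap P\ne\emptyset$, this part is empty. Summing over $P$ and applying Lemma~\ref{lem:share} proves correctness.

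The numbers $u_q(s)$ take $O(k)$ time and space to compute. Each slice takes $O(m+n'k^r+2^tk)$ time. If $t=k$, there is one slice and the time bound follows. Otherwise $2^t\ge m+n'k^{r-1}$, so each of the $2^{k-t}$ slices takes $O(2^tk)$ time, for a total of $O(2^kk)$. In both cases the algorithm holds $O(1)$ vectors of length $2^t\le2(m+n'k^{r-1})$.
\end{proof}

\section{Merging Neighboring Leaves}

Calling \textit{LeafValues} on all consumers would cost $nD^r$ per leaf. Neighboring leaves share most of their features, so we add up their contributions before handing them to the consumers.

\begin{definition}[Block; Signature]
List the nodes of a tree in preorder, and cut the list into \emph{blocks} of $\lambda$ consecutive nodes, the last possibly shorter. The \emph{splits of a block} are the internal nodes that lie in the block or are ancestors of its first node. The \emph{signature} of a row is the sequence of its outcomes at these splits.
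\end{definition}

\begin{lemma}\label{lem:block}
A block has at most $D+\lambda$ splits. Rows with the same signature have the same fail set at every leaf of the block.
\end{lemma}

\begin{proof}
The first node has at most $D$ proper ancestors, which gives the count. Let $v$ be an ancestor of a leaf $\ell$ of the block, and suppose that $v$ is outside the block. Then $v$ precedes the first node of the block. The subtree of $v$ is an interval of the preorder that contains both $v$ and $\ell$, so it contains that first node. Thus every split on the path to $\ell$ is a split of the block.
\end{proof}

For each block we assign a \emph{representative} to every consumer. If $n<2^{D+2}$, then $\lambda=1$ and every consumer represents itself. Otherwise $2^{D+2\lambda}\le n$, and we keep one consumer per signature, using an array of length $2^{D+\lambda}\le n$. In this case there are at most $2^{D+\lambda}\le n/2^\lambda$ representatives. In both cases their number satisfies
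\begin{equation}\label{eq:reps}
n'\le n/\lambda.
\end{equation}

\section{The \alg Algorithm}

Algorithm~\ref{alg:main} combines the two previous sections.

\begin{algorithm}[t]
\caption{\alg}
\label{alg:main}
\begin{algorithmic}[1]
\For{each tree, and each of its blocks $K$ in order}
  \State Choose the representative $rep(c)$ of every consumer $c$
  \State Let $E$ be the set of features tested by the splits of $K$
  \State $val\gets$ a zero table indexed by the representatives and the $r$-subsets of $E$
  \State Advance a depth-first traversal through $K$, updating the background fail sets
  \State At each leaf of $K$, call \textit{LeafValues} with the representatives as consumers
  \For{each consumer $c$ and each $r$-set $I\subseteq E$}
    \State $values[c][I]\mathrel{+}=val[rep(c)][I]$
  \EndFor
\EndFor
\State \Return $values$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
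Every leaf lies in exactly one block, so correctness follows from Lemmas~\ref{lem:leaf} and~\ref{lem:block}.

We keep two words for each background row. The first holds its fail set on the current path, with features numbered by first appearance. The second is a stack of bits. On descending an edge, we push the current bit of the tested feature, and then set that bit if the row does not follow the edge. On returning, we restore it. This takes $O(m)$ time per edge and $O(m)$ space.

We compute the fail set of each representative directly at each leaf, in $O(D)$ time. By Lemma~\ref{lem:leaf} and Formula~\ref{eq:reps}, a leaf then costs $O(m+nD^r/\lambda+2^DD)$.

Since $\lambda\le D$, Lemma~\ref{lem:block} gives $|E|\le\min\{f,2D\}$. Computing signatures, choosing representatives, clearing $val$ and updating $values$ therefore take $O(nD^r)$ time per block. A tree has fewer than $2L$ nodes and $\lambda\le D\le L$, so it has at most $3L/\lambda$ blocks. Summing over edges, leaves and blocks gives the time bound.

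The tables $values$ and $val$ have $O(nf^r)$ entries. The signature array has at most $n$ entries, and the current path and block take $O(D)$ space. Since $k\le f$, \textit{LeafValues} uses $O(m+nf^r)$ further space.
\end{proof}

\section{A Matching Lower Bound}

Give each background row $b$ a variable weight $y_b$ in place of $1/m$. The Shapley value of feature $i$ becomes $\sum_by_b\,\phi_i(c,b)$, where $\phi_i(c,b)$ is the value for the single background row $b$.

\begin{definition}[Path-Respecting Circuit]\label{def:model}
Fix an ensemble and two datasets. A \emph{circuit} for them is a directed acyclic graph of gates and wires. It has an input gate $y_b$ for each background row, and a separate output gate, with no outgoing wires, for each consumer $c$ and feature $i$. Every gate other than an input computes a real linear combination of its predecessors. The output $(c,i)$ must compute $\sum_by_b\,\phi_i(c,b)$.

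The circuit is \emph{path-respecting} if it has a directed path from $y_b$ to $(c,i)$ only when some hybrid of $c$ and $b$ reaches a node that splits on $i$. An algorithm is path-respecting if, on every input, its arithmetic on the background weights forms such a circuit.
\end{definition}

The running time of such an algorithm is at least a constant times the number of wires. We charge nothing for designing the circuit, which may depend on all the data and may have any depth and any coefficients.

The pairwise traversal of~\cite{treeshap} is path-respecting, since it visits only nodes that a hybrid reaches. So are \woodelf, \hd and \alg. Each connects $y_b$ to $(c,i)$ only through a leaf $\ell$ with $i\in F$ and $A_b\cap A_c=\emptyset$, and then some hybrid reaches $\ell$. For the last two algorithms, every such connection passes through a set $S$ with $A_b\subseteq S\subseteq F\setminus A_c$.

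\begin{proposition}\label{prop:lower}
Consider an ensemble of $T\le2^D$ trees of depth $D\ge9$, with $Q\ge1$ leaves at depth $D$ in total. Suppose that every internal node tests its own Boolean feature, and that sibling leaves have different weights. Let $h$ and $N$ be integers with
\[
1\le h\le\frac{D-2}3,\qquad N\le2^D,\qquad N\binom{D-2}{h}\ge D^32^D.
\]
Then there are datasets with $n=m=N$ for which every path-respecting circuit has $\Omega(Q\,2^DD/64^h)$ wires. The implied constant is absolute.
\end{proposition}

\paragraph{The datasets.}
Let $d=D-2$. For each node of depth $d$ that has a grandchild, choose one internal child. Let $V$ be the set of chosen nodes. They have distinct parents, their children are leaves, and $Q/4\le|V|\le4^D/4$. We identify each internal node with its feature.

For $v\in V$, let $F_v$ be the set of the $d$ proper ancestors of the parent of $v$. For a row $x$, let $A_v(x)\subseteq F_v$ contain those ancestors at which $x$ turns away from $v$. We say that $x$ \emph{enters} $v$ if the split at the parent of $v$ sends $x$ to $v$. A pair $(c,v)$ is a \emph{target} if the consumer $c$ does not enter $v$. All features on the path are distinct, so for a target,
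\begin{equation}\label{eq:reach}
\text{some hybrid of $c$ and $b$ reaches $v$}\iff b\text{ enters }v\text{ and }A_v(b)\cap A_v(c)=\emptyset.
\end{equation}
A triple $(b,c,v)$ is \emph{tight} if the following hold:
\begin{itemize}
\item $(c,v)$ is a target, and $b$ enters $v$;
\item $A_v(b)$ and $A_v(c)$ are disjoint, and $|A_v(b)|+|A_v(c)|=d-2h-1$;
\item $b$ and $c$ differ on the feature $v$.
\end{itemize}
For a tight triple, adding $v$ to a coalition changes the prediction exactly when the hybrid reaches $v$. The change is then always the same nonzero difference of two leaf weights. Hence $\phi_v(c,b)\ne0$.

Put
\[
\mu=N2^{-d}\sum_{i\le h}\binom di,\qquad p=\binom d{2h+1}2^{-d-2h-4}.
\]
The assumption on $N$ gives $\mu\ge D^3$. Random datasets supply the following properties, as Appendix~\ref{app:random} shows.

\begin{lemma}\label{lem:random}
There are datasets with $n=m=N$ such that:
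\begin{enumerate}
\item[(i)] There are no $4D$ background rows and $4D$ nodes of $V$ such that each of the rows enters each of the nodes.
\item[(ii)] Let $v\in V$, $X\subseteq F_v$ and $V'\subseteq V$, with $|V'|=j<4D$. In each dataset, at most $2^{1-j}\mu+9D^2$ rows $x$ enter all nodes of $V'$ and satisfy $|A_v(x)\triangle X|\le h$.
\item[(iii)] There are at least $N^2|V|p/2$ tight triples.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take these datasets and any path-respecting circuit for them. For a gate $g$, define:
\begin{itemize}
\item $\In(g)$, the set of background rows whose input gate has a path to $g$;
\item $V(g)$, the set of $v\in V$ such that $g$ has a path to the output of some target $(c,v)$;
\item $U_v(g)=\bigcup_{b\in\In(g)}A_v(b)$.
\end{itemize}
Paths of length zero count. By Definition~\ref{def:model} and Formula~\ref{eq:reach}, every row of $\In(g)$ enters every node of $V(g)$. Moreover, if $g$ has a path to the output of a target $(c,v)$, then $A_v(c)\cap U_v(g)=\emptyset$.

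\emph{Charging.} Let $(b,c,v)$ be tight. Since $\phi_v(c,b)\ne0$, there is a path from $y_b$ to the output $(c,v)$. Fix one. Call a gate $g$ on this path \emph{late} if it is the output, or if
\[
|V(g)|<4D\quad\text{and}\quad|U_v(g)|>|A_v(b)|+h.
\]
The input is not late, since $U_v(y_b)=A_v(b)$. Charge the triple to the wire that enters the first late gate.

Fix a wire $g\to g'$ that receives a charge, and let $j=|V(g')|$. Then $1\le j<4D$, where $j=1$ if $g'$ is an output. Every triple charged to this wire has $v\in V(g')$. We fix $v$ and count the possible $c$ and the possible $b$.

\emph{Consumers.} If $g'$ is an output, it determines $c$. Otherwise let $X=F_v\setminus U_v(g')$. Then $A_v(c)\subseteq X$, and because $g'$ is late,
\[
|X|\le d-|A_v(b)|-h-1=|A_v(c)|+h.
\]
By (ii) with $V'=\emptyset$, there are at most $2\mu+9D^2\le3\mu$ choices of $c$.

\emph{Background rows.} We have $b\in\In(g)$. If $|V(g)|\ge4D$, then $|\In(g)|<4D$ by (i). Otherwise $|U_v(g)|\le|A_v(b)|+h$, because $g$ is not late. Also $A_v(b)\subseteq U_v(g)$, and $b$ enters all nodes of $V(g')\subseteq V(g)$. So (ii) applies with $X=U_v(g)$ and $V'=V(g')$. In both cases there are at most $2^{1-j}\mu+9D^2$ choices of $b$.

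\emph{Total.} Using $j2^{1-j}\le1$ and $j<4D$, the wire receives at most
\[
j\cdot3\mu\cdot(2^{1-j}\mu+9D^2)\le3\mu(\mu+36D^3)\le111\mu^2
\]
charges. Since $h\le d/3$, we have $\sum_{i\le h}\binom di\le2\binom dh$. By (iii), the number of wires is at least
\[
\frac{N^2|V|p}{222\mu^2}\ \ge\ \frac{|V|\,2^d}{888\cdot2^{2h+4}}\cdot\frac{\binom d{2h+1}}{\binom dh^2}.
\]
To bound the last fraction, use $\binom d{2h}\binom{2h}h=\binom dh\binom{d-h}h$ to write
\[
\frac{\binom d{2h+1}}{\binom dh^2}
=\frac{d-2h}{2h+1}\cdot\frac1{\binom{2h}h}\cdot\prod_{i=0}^{h-1}\Big(1-\frac h{d-i}\Big)
\ \ge\ \frac{d/3}{2^{h+1}}\cdot4^{-h}\cdot2^{-h}.
\]
With $|V|\ge Q/4$, this gives $\Omega(Q\,2^DD/64^h)$ wires.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $L=2^D$, use complete trees. Otherwise let $2^s$ be the largest power of two that is at most $L/2$. Build each tree from a chain of $D-s$ splits followed by a complete subtree of height $s$. It has at most $D+2^s\le L$ leaves, of which more than $L/4$ are at depth $D$. In both cases $Q\ge TL/4$. Give each internal node its own Boolean feature, and give sibling leaves the weights $0$ and $1$.

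For (a), take $h=a+4$. For large $D$ we have $\binom{D-2}h\ge D^{a+3}$, so Proposition~\ref{prop:lower} applies with $N=\lceil2^D/D^a\rceil$.

For (b), take $h=\lceil\eps D/12\rceil$. For large $D$ we have $(D-2)/h\ge2^{13}$, so
\[
\binom{D-2}h\ge2^{13h}\ge D^32^{\eps D}.
\]
Proposition~\ref{prop:lower} applies with $N=\lceil2^{(1-\eps)D}\rceil$, and $64^h\le64\cdot2^{\eps D/2}$.

For larger $n$ and $m$, add arbitrary rows. Deleting their input and output gates from a path-respecting circuit leaves a path-respecting circuit for the original datasets.
\end{proof}

\section{Conclusion}

\alg removes the exponential memory of \hd and lowers its preprocessing time to $O(TL2^DD)$ for every fixed interaction order. On large datasets it spends constant time per row and node to compute Shapley values. Among path-respecting algorithms, its preprocessing term is optimal up to a constant factor, and linear time ends at depth $(1+o(1))\log_2n$ when $n=m$.

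Two questions remain. For $2^D<n<2^{(1+\eps)D}$, our upper and lower bounds can differ by a factor of up to $D/\lambda$. More importantly, the question of~\cite{hd} is not settled here for unrestricted algorithms. The restriction may matter, since cancellation has recently been used to beat the classical $O(k\log k)$ bound for the Fourier transform of length $k$~\cite{openai}. Theorem~\ref{thm:lower} shows that any linear circuit improving on $TL2^DD$ in this range must combine rows that cannot jointly reach a feature, and then cancel their contribution.

\appendix

\section{Random Datasets}
\label{app:random}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Choose every feature of every row independently and uniformly from $\{0,1\}$. For a row $x$, the events ``$x$ enters $v$'', for $v\in V$, are independent and have probability $1/2$, since the parents are distinct. For any fixed $v$, the set $A_v(x)$ is uniform. It is independent of all these events, because it depends only on nodes of depth less than $d$.

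\emph{Property (i).} Since $N|V|\le2^{3D}$, a union bound shows that (i) fails with probability at most
\[
(N|V|)^{4D}\,2^{-16D^2}\le2^{-4D^2}.
\]

\emph{Property (ii).} Fix $v$, $X$, $V'$ and a dataset, and let $Y$ count the rows in question. It is a sum of independent indicators with mean $\nu=2^{-j}\mu$. Thus $\mathbb E[2^Y]\le e^\nu\le4^\nu$, and Markov's inequality gives
\[
\Pr[Y\ge2\nu+9D^2]\le2^{-9D^2}.
\]
There are at most $2\cdot|V|\cdot2^d\cdot(|V|+1)^{4D}\le2^{8D^2+3D-3}$ choices to consider. Hence the event $\mathcal E$ that both (i) and (ii) hold fails with probability at most $2^{3D-D^2}$.

\emph{Property (iii).} Fix a triple $(b,c,v)$. The conditions on entering $v$ and on the feature $v$ hold together with probability $1/8$. Independently, each node of $F_v$ lies in exactly one of $A_v(b)$ and $A_v(c)$ with probability $1/2$, and in neither with probability $1/4$. So the triple is tight with probability
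\[
\frac18\binom d{2h+1}4^{-(2h+1)}\,2^{-(d-2h-1)}=p.
\]
We have $p\ge2^{-2D}$, so $\Pr[\text{not }\mathcal E]\le p/2$ for $D\ge9$. Let $Z$ be the number of tight triples. Since $Z\le N^2|V|$ always holds,
\[
\mathbb E[Z\cdot\mathbf 1_{\mathcal E}]\ \ge\ N^2|V|\big(p-\Pr[\text{not }\mathcal E]\big)\ \ge\ N^2|V|p/2.
\]
Some outcome in $\mathcal E$ therefore satisfies (iii) as well.
\end{proof}

\end{document}
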